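# How Much Must Peers Remember? The Memory–Time Trade-off of Graph Diffusion in Peer-to-Peer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized graph neural networks such as p2pGNN diffuse predictions over links that become available at uncontrolled times, and they cope with this by caching one value per neighbor. We ask how much of this memory is needed. Suppose that the potential links form a graph of pseudoarboricity $k$, that each existing link is active with unknown probability at least $p$ per time step, and that each device has $S$ bits. For every graph of potential links, we show that the optimal time to compute personalized PageRank to a small error $\varepsilon$ is $\Theta((1+k/S)\log(1/\varepsilon)/p)$, provided that $S$ exceeds a constant multiple of $\log^2(1/\varepsilon)$. Thus, a constant number of bits per link, stored at one endpoint, retains the best possible linear convergence rate, and less memory slows down every protocol proportionally. We also find the optimal error under uniformly random communication rates, and show that the slowdown can persist when the graph and all rates are known.

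## I. Introduction

Learning on user devices avoids the central collection of personal data, but moves its costs to small machines that cannot choose when to communicate. In a decentralized social network, for example, two phones may be able to exchange information only while their owners interact.

Krasanakis, Papadopoulos and Kompatsiaris [1] showed that graph neural networks can operate under these conditions. Their p2pGNN algorithm smooths local predictions with personalized PageRank. It relies on a *decentralized graph signal*, in which every device caches the last value received from each neighbor. Messages are short and convergence is linear. However, the memory of a device grows as its degree times the numerical precision.

We ask whether these caches are necessary. For consensus they are not: pairwise averaging needs one number per device [2], and two variables per device suffice for convex consensus optimization [3]. Diffusion is different, because its outcome depends on the graph. A friend who writes hourly must receive the same weight as one who writes monthly, so something must keep track of who has already been counted.

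We determine the cost of this bookkeeping. Let the potential links form a graph of maximum degree $\Delta$ and pseudoarboricity $k$, which is the largest ratio of links to nodes in a subgraph, rounded up. Let every existing link be active with probability at least $p$ per step. For small $\varepsilon\le\Delta^{-2}$ and $S\ge C\log^2(1/\varepsilon)$ bits per device, the optimal time to reach error $\varepsilon$ is

$$
\Theta\!\left(\Big(1+\frac kS\Big)\frac{\log(1/\varepsilon)}{p}\right). \tag{1}
$$

The constants depend only on the PageRank restart probability.

We make two contributions. First, we give a protocol that attains (1). It reaches the speed of unlimited memory with $O(k+\log^2(1/\varepsilon))$ bits, whereas caches take order $\Delta\log(1/\varepsilon)$. The gain is largest in networks with hubs; a star has $k=1$ regardless of its size.

Second, we prove that no protocol is faster on any graph of potential links, even with unlimited messages and computation. The main step shows that a network with $B$ bits in total can effectively watch only $O(B)$ silent links at a time. We then extend the analysis to the random rates simulated in [1] and to fully known networks.

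## II. Background

### A. Graph Diffusion Under Communication Uncertainty

Decoupled graph neural networks make feature-based predictions and then propagate them with personalized PageRank [4]. Running such iterations on outdated values goes back to chaotic relaxation [5]. Asynchronous model propagation [6], asynchronous graph filters [7] and p2pGNN [1] all store a value per neighbor for this purpose. Duplicate-insensitive sketches [8] offer an alternative to such storage, but their size grows as $\varepsilon^{-2}$. We know of no earlier memory lower bound for diffusion under uncontrolled communication.

### B. Computing With Bounded Memory

Ben Basat et al. [9] study memory–time trade-offs in synchronous networks, mainly when memory is at least the maximum degree. Our concern is much smaller memory and random contacts.

For a single machine reading independent samples, memory lower bounds are known for counting distinct elements [10], estimating collision probabilities [11], and finding a biased coordinate or a frequent element [12], [13]. Shamir's hide-and-seek bound [12] is closest to our analysis, and Theorem 4 follows its approach. It hides a signal against a known background. An extra link cannot be hidden in this way, since its first contact would give it away. Our main lower bound therefore uses a background graph that is too large to remember. To handle it, we adapt the conditioning that Bar-Yossef et al. [14] used for set disjointness.

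## III. Peer-to-Peer Diffusion With Bounded Memory

### A. Problem Formulation

A graph $H$ on $N$ devices lists the potential links, for instance through address books. It has maximum degree $\Delta\ge1$ and pseudoarboricity

$$
k=\max_{U\neq\emptyset}\big\lceil |E_H(U)|/|U|\big\rceil\le\Delta,
$$

where $E_H(U)$ is the set of links inside $U$. By Hakimi's theorem [15], each link can be assigned to one endpoint, its *owner*, so that no device owns more than $k$ links. We fix such an assignment in advance.

The actual network is an unknown spanning subgraph $G$ of $H$, with adjacency matrix $A$. As in Algorithm 2 of [1], devices discover neighbors through contacts and count themselves as neighbors. We set $d_u=1+\deg_G(u)$ and $P=\operatorname{diag}(d_u)^{-1}(A+I)$. Device $u$ holds a base prediction $b[u]\in[-1,1]$ and must estimate its own entry of

$$
\pi=(1-\beta)\Gamma b,\qquad \Gamma=(I-\beta P)^{-1}.
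$$

This is the smoothing stage of [1] for one class, in row-normalized form and without clamped training nodes. We fix $\beta\in(0,1)$ and let all asymptotic constants depend on it.

### B. Communication Protocol

Fix $0<p\le1/4$. Each link $e$ of $G$ has an unknown rate $p_e\in[p,1]$, and the other links of $H$ have $p_e=0$. At steps $t=1,2,\dots$, link $e$ is active if $X_t(e)=1$, where the variables $X_t(e)\sim\mathrm{Bernoulli}(p_e)$ are independent. Active links make contact one after another, in a fixed but arbitrary order.

Each device keeps $S$ writable bits between contacts. It can also read its own $b[u]$, the graph $H$, the parameters, the step number and a shared random tape. During a contact, the two devices may exchange and compute anything. Devices may also update their memory between steps. After $T$ steps, each device outputs an estimate $\hat\pi[u]$.

For a random vector $Y$, we write

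$$
\|Y\|=\max_u\big(\mathbb E\,Y[u]^2\big)^{1/2}.
$$

Let $T^*(H,S,p,\varepsilon)$ be the least $T$ for which some protocol guarantees $\|\hat\pi-\pi\|\le\varepsilon$ for all $G$, all admissible rates and all $b$.

If a random coefficient vector $a$ is independent of $Y$, conditioning on $a$ and applying Minkowski's inequality gives

$$
\mathbb E\Big(\sum_v a_vY[v]\Big)^2\le \|Y\|^2\;\mathbb E\Big(\sum_v|a_v|\Big)^2. \tag{2}
$$

In particular, $\|PY\|\le\|Y\|$ and $\|\Gamma Y\|\le\|Y\|/(1-\beta)$.

### C. Compressed Caches

A device uses only the sum of its cached values. To refresh one term of this sum, it needs the value that the neighbor sent last time. The neighbor can supply that value from its own history, provided that somebody remembers *when* the link was last used. We arrange for almost all links to have been used recently, so that owners need to record only the exceptions.

Fix integers $\ell\ge\max(1,\ln\Delta)$ and $s$, and write

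$$
n=\max(k,\ell^2,n_0),\qquad \ell^2\le s\le n,\qquad g=\lceil n/s\rceil,\qquad J=\lceil 6\ell/\ln n\rceil .
$$

Here $n_0\ge64$ is a constant chosen later. Note that $\ln n=O(\ell)$ and $J\le2\ell$. Our goal is error $O(\exp(-\ell))$ with $O(s)$ bits. Numbers are kept in fixed-point form with $O(\ell)$ bits.

Every owner splits its potential links into $g$ groups of size at most $s$. A *sweep* with window length $w$ consists of $g$ consecutive windows of $w$ steps, one per group. A link is *served* at its first contact in its window, which the owner recognizes with an $s$-bit map. A link of $G$ that is not served is *missed*. Links are missed with probability at most $\exp(-pw)$, independently of each other and of the past.

Sweep $0$ uses $w=\lceil6\ell/p\rceil$. Sweeps $1,\dots,J$ use $w=\lceil4\ln n/p\rceil$, so their miss probability is at most $n^{-4}$. Let $x_0=0$, and suppose that each device chooses a value $x_j[u]\in[-1,1]$ before sweep $j\ge1$. The *stamp* $i_j(e)$ is the last sweep up to $j$ that served $e$, or $0$ if there is none. Ordinary caches would hold

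$$
m_j(u,v)=x_{i_j(uv)}[v].
$$

**Lemma 1.** *There is a scheme with $O(s)$ bits per device such that each device $u$, except with probability $4\exp(-4\ell)$, knows $d_u$ and*

$$
\Sigma_u=\sum_{v:\,uv\in G}m_j(u,v)
$$

*after every sweep $j\le J$.*

*Proof.* Identify sets of owned links with vectors in $\mathbb F_2^n$. Fix a linear map to $2\ell\lceil\log_2(n+1)\rceil+1$ bits that is injective on sets of size at most $\ell$. A random linear map has this property with positive probability, since there are at most $(n+1)^{2\ell}$ vectors of weight at most $2\ell$. We call the image of a set its *syndrome*. Recovering small set differences from syndromes is a standard technique [16].

In sweep $0$, each device counts its served incident links, and each owner stores the syndrome of the served links that it owns. Devices set $\Sigma_u=0$ and keep their own histories $x_0[u],x_1[u],\dots$.

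Before sweep $j\ge1$, each owner holds a list of its links that were missed in sweep $j-1$, together with their stamps. The list is initially empty. All its other links in $G$ have stamp $j-1$. When $uv$ is served, its owner announces the stamp $i$. Device $u$ then adds $x_j[v]-x_i[v]$ to $\Sigma_u$, and $v$ acts symmetrically.

The owner also accumulates the syndrome of its served links. Adding this to the syndrome from sweep $0$ gives the syndrome of its missed links. It decodes them and forms the new list, taking their stamps from the old list or using $j-1$. If no decoding exists, it uses the empty list.

By induction, $u$ holds the correct values unless it or one of its $H$-neighbors misses an owned link in sweep $0$, or more than $\ell$ owned links in a later sweep. The probability of this is at most

$$
(\Delta+1)\big(\Delta\exp(-6\ell)+J\,n^{\ell}n^{-4\ell}\big)\le4\exp(-4\ell).
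$$

The bit map takes $s$ bits. The syndromes, list, history and sum take $O(\ell^2)$ bits. ∎

### D. Memory-Bounded Personalized PageRank

A sweep takes order $g\ln n/p$ steps, so performing one power iteration per sweep would exceed (1) by a factor $\ln n$. We instead reduce the error by a power of $n$ per sweep. Following the principle of sequential Monte Carlo [17], we use the caches to compute a residual and correct it with random walks. The walks share their steps, as in [18]. Neighbors are drawn by min-wise sampling [19], which is unaffected by repeated contacts.

**Lemma 2.** *Suppose that devices hold a vector $r$ with entries in $[-2,2]$, independent of future contacts and of the unused random tape. With $O(s)$ bits and $O(g\ln n/p)$ steps, they can compute a vector $y$ such that*

$$
\|y-\Gamma r\|\le O(n^{-1/5})\|r\|+O(\exp(-\ell)).
$$

*The constant in $O(n^{-1/5})$ does not depend on $n_0$.*

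*Proof.* Let $h=\lceil\ln n/(1-\beta)\rceil$, so that $\beta^h\le1/n$. A *trial* has two phases.

In the first phase, each device $u$ reads from the tape $h$ independent random orderings of itself and its $H$-neighbors. It listens for $\lceil4\ln n/p\rceil$ steps. For each ordering $i$, it keeps the earliest element $f_i(u)$ among itself and the devices it has met.

The second phase lasts $\lceil8h/p\rceil$ steps. Devices set $y_0=r$ and compute

$$
y_i[u]=r[u]+\beta\,y_{i-1}[f_i(u)]
$$

at the first contact with $f_i(u)$ at which the required value is ready. No contact is needed if $f_i(u)=u$. The trial returns $y_h[u]$, or $0$ if this is not ready. It uses $O(h\ell)=O(\ell^2)$ bits per device.

Let $f_i^*(u)$ be the earliest element among $u$ and all its $G$-neighbors. The sequence $W_0=u$, $W_i=f^*_{h-i+1}(W_{i-1})$ is a random walk with transition matrix $P$, and it is independent of the contacts. Define the ideal output as $\sum_{i=0}^h\beta^ir[W_i]$.

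The trial returns this value unless one of two events occurs.

- A link of the walk is silent throughout the first phase. This has probability at most $hn^{-4}$.
- The $h$ hops are not relayed in time. At each step, the next required hop succeeds with conditional probability at least $p$. By the Chernoff bound, this event has probability at most $\exp(-3h)\le n^{-3}$.

Both outputs are linear combinations of entries of $r$. Their coefficients are independent of $r$ and have total weight at most $1/(1-\beta)$. By (2), the outputs differ by $O(1/n)\|r\|$ in root mean square.

We run $\lceil s/(h\ell)\rceil$ trials in parallel, repeat this $g$ times, and average the results. The number of trials is $R\ge n/(h\ell)\ge\sqrt n/h$. Given $r$, their ideal outputs at $u$ are independent, with mean $\sum_{i\le h}\beta^i(P^ir)[u]$. By (2), their average deviates from this mean by at most

$$
\frac{\|r\|}{(1-\beta)\sqrt R}=O(n^{-1/5})\|r\|
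$$

in root mean square. Truncating the series for $\Gamma$ costs $O(1/n)\|r\|$, and rounding costs $O(\exp(-\ell))$. ∎

**Theorem 1.** *There is a constant $C=C(\beta)$ such that, for every $H$, every $\varepsilon\le1/2$ and every $S\ge C\ln^2(\Delta/\varepsilon)$,*

$$
T^*(H,S,p,\varepsilon)\le C\Big(1+\frac kS\Big)\frac{\ln(\Delta/\varepsilon)}p .
$$

*Proof.* Let clip denote projection onto $[-1,1]$, and set $x_1=0$. After sweep $j\ge1$, device $u$ computes

$$
\hat r_j[u]=(1-\beta)b[u]+\beta\operatorname{clip}\!\Big(\frac{x_j[u]+\Sigma_u}{d_u}\Big)-x_j[u] \tag{3}
$$

from its stored sum and degree. The devices apply Lemma 2 to $\hat r_j$, obtain $y$, and set $x_{j+1}=\operatorname{clip}(x_j+y)$.

Write $\alpha_j=\|x_j-\pi\|$. Let $c_j$ be the largest root mean square of $m_j(u,v)-\pi[v]$ over ordered pairs of neighbors, and let $z_j=\alpha_j+c_{j-1}/n$. Then $z_1\le2$.

The difference $m_j(u,v)-x_j[v]$ vanishes unless $uv$ is missed in sweep $j$, in which case it equals $m_{j-1}(u,v)-x_j[v]$. The miss is independent of this quantity. Hence the difference has root mean square at most

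$$
n^{-2}(c_{j-1}+\alpha_j)\le z_j/n .
$$

It follows that $c_j\le2z_j$. The exact residual $r_j=(I-\beta P)(\pi-x_j)$ satisfies $\|r_j\|\le2\alpha_j$, and Lemma 1 gives

$$
\|\hat r_j-r_j\|\le z_j/n+O(\exp(-\ell)).
$$

Since $x_j+\Gamma r_j=\pi$ and clipping cannot increase the error,

$$
\begin{aligned}
\alpha_{j+1}&\le\|y-\Gamma\hat r_j\|+\|\Gamma(\hat r_j-r_j)\|+O(\exp(-\ell))\\
&\le O(n^{-1/5})z_j+O(\exp(-\ell)).
\end{aligned}
$$

For a sufficiently large $n_0$, we obtain $z_{j+1}\le n^{-1/6}z_j+O(\exp(-\ell))$. As $n^{-J/6}\le\exp(-\ell)$, the output $x_{J+1}$ has error $O(\exp(-\ell))$. The total time is

$$
O(g\ell/p)+J\cdot O(g\ln n/p)=O(g\ell/p),
$$

and the memory is at most $C's$ for a constant $C'$.

Finally, take $\ell$ to be $\lceil\ln(\Delta/\varepsilon)\rceil$ plus a sufficiently large constant, and take $s=\min(n,\lfloor S/C'\rfloor)$. For large $C$ we have $s\ge\max(\ell^2,n_0)$. Thus either $g=1$, or $n=k$ and $g=O(k/S)$. ∎

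Algorithm 1 summarizes the protocol.

> **Algorithm 1.** Memory-bounded diffusion at device $u$
>
> 1. Run sweep $0$. Store $d_u$ and the syndrome of the served owned links. Set $x_0[u]=x_1[u]=\Sigma_u=0$.
> 2. For $j=1,\dots,J$:
>    - Run sweep $j$. When a link $uv$ with stamp $i$ is served, add $x_j[v]-x_i[v]$ to $\Sigma_u$.
>    - Decode the missed owned links and record their stamps.
>    - Compute the residual (3) and its correction $y[u]$ from Lemma 2.
>    - Set $x_{j+1}[u]=\operatorname{clip}(x_j[u]+y[u])$.
> 3. Output $x_{J+1}[u]$.

### E. Optimality

We now show that protocols with little memory are slow to notice an extra link. Logarithms are natural, $I$ denotes mutual information, and $\mathrm{KL}$ denotes relative entropy. Besides the chain rule and Pinsker's inequality, we use the following standard facts [20, Ch. 2]. For distributions $K,K'$ and any event $\mathcal E$,

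$$
\sum\big(\sqrt K-\sqrt{K'}\big)^2\le \mathrm{KL}(K\|K')\le\sum\frac{(K-K')^2}{K'}, \tag{4}
$$

$$
K(\mathcal E)+K'(\mathcal E^c)\ge\tfrac12\exp(-\mathrm{KL}(K\|K')). \tag{5}
$$

Moreover, if variables $Y_e$ are independent given $Z$, and $M$ takes at most $2^B$ values, the chain rule gives

$$
\sum_e I(Y_e;M\mid Z)\le B\ln2. \tag{6}
$$

Once $b$ and the tape are fixed, the joint memory of the devices evolves as $M_t=F_t(M_{t-1},X_t)$, with $M_0$ constant and each $F_t$ deterministic. The next lemma uses no other property of the protocol.

**Lemma 3.** *Suppose that each $M_t$ takes at most $2^B$ values. Draw the rates independently from $\nu=\frac12\delta_0+\frac12\mu$, where $\mu$ is a distribution on $(0,1/4]$ with mean $\bar p$. Given the rates $p_{-e}$ of all links other than $e$, let $Q_e^x$ be the law of $M_T$ when $p_e=x$. There are functions $a_e=a_e(p_{-e})\in[0,2T]$ such that*

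$$
\mathrm{KL}(Q_e^0\|Q_e^x)\le x\,a_e\quad\text{for all }x\in[0,\tfrac12],
\qquad\text{and}\qquad
\sum_e\mathbb E\,a_e\le\frac{12BT}{\bar p}.
$$

*Proof.* Define $\tau(K,K')=\sum(K-K')^2/(K+K')$. This function is jointly convex and takes values in $[0,2]$.

Let $K^i$ be the law of $M_t$ given $M_{t-1}$, $p_{-e}$ and $X_t(e)=i$. Convexity and (4) give

$$
\mathrm{KL}\big(K^0\,\|\,(1-x)K^0+xK^1\big)\le2x\,\mathrm{KL}\big(K^0\,\|\,\tfrac12(K^0+K^1)\big)\le x\,\tau(K^0,K^1).
$$

By the chain rule, the first claim holds with

$$
a_e=\sum_{t=1}^T\mathbb E\big[\tau(K^0,K^1)\mid p_{-e},\,p_e=0\big].
$$

To bound the sum over links, fix $t$ and generate $X_t$ using a fresh fair coin for each link. On heads, the link is *hidden*: we set $Z_e=*$ and $X_t(e)=0$. On tails, it is *shown*: we set $Z_e=p_e$ and draw $X_t(e)\sim\mathrm{Bernoulli}(2p_e)$. This preserves the law of the process. Given $Z$, the entries of $X_t$ are independent of each other, of the rates and of $M_{t-1}$.

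Let $L^i$ be the law of $F_t(M_{t-1},X)$ when $X(e)=i$ and the other entries of $X$ are drawn according to $Z_{-e}$. Put $\tau_e=\tau(L^0,L^1)$, which is a function of $(M_{t-1},Z_{-e})$. Each $K^i$ is the average of $L^i$ over the coins. By convexity, it suffices to prove

$$
\sum_e\mathbb E[\tau_e\mid p_e=0]\le12B/\bar p. \tag{7}
$$

We use the memory bound twice. First, the new memory cannot describe many current contacts. Given $(M_{t-1},Z)$ with $e$ shown, $M_t$ is the output of a channel with rows $L^0,L^1$ and a $\mathrm{Bernoulli}(2p_e)$ input. For a uniform input, Pinsker's inequality applied to the posterior shows that the mutual information is at least $\tau_e/4$. Mutual information is concave in the input law, so for our input it is at least $p_e\tau_e$. A link is shown with probability $1/2$, and therefore (6) gives

$$
\sum_e\mathbb E[p_e\tau_e]\le2B\ln2. \tag{8}
$$

Second, the old memory cannot describe many hidden rates. Put $I_e=I(p_e;M_{t-1}\mid Z_{-e})$. Since $I(p_e;M_{t-1}\mid Z)=I_e/2$, inequality (6) gives

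$$
\sum_eI_e\le2B\ln2. \tag{9}
$$

These bounds let us pass from existing links to absent ones. Given $Z_{-e}$, let $R_y$ be the law of $M_{t-1}$ when $p_e=y$. Let $R=\int R_y\,\nu(dy)$ and $\phi(y)=\mathrm{KL}(R_y\|R)$, so that $\mathbb E\,\phi(p_e)=I_e$. Pointwise, we have $R_0\le2R_y+2(\sqrt{R_0}-\sqrt{R_y})^2$. Using $\tau_e\le2$, the triangle inequality through $\sqrt R$, and (4), we obtain

$$
\mathbb E_{R_0}\tau_e\le2\,\mathbb E_{R_y}\tau_e+8\phi(0)+8\phi(y).
$$

Multiply by $y$, and average over $y\sim\nu$ and $Z_{-e}$. Since $y\le1/4$, $\int y\,d\nu=\bar p/2\le1/8$ and $\nu(\{0\})=1/2$, the last two terms contribute at most $2I_e$ together. Thus

$$
\tfrac{\bar p}2\,\mathbb E[\tau_e\mid p_e=0]\le2\,\mathbb E[p_e\tau_e]+2I_e .
$$

Summing over $e$ and applying (8) and (9) proves (7), because $16\ln2<12$. ∎

Next, we check that overlooking a link has a cost in every graph.

**Lemma 4.** *Let $G'$ be obtained by adding a link $uv$ to $G$, and let primes denote its quantities. If $b$ is uniform on $\{-1,1\}^N$, then with probability at least $1/2$,*

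$$
\max_{w\in\{u,v\}}|\pi'[w]-\pi[w]|\ge\frac{\beta(1-\beta)^2}{2d'_u}.
$$

*Proof.* The difference $\delta=\pi'-\pi$ satisfies $(I-\beta P')\delta=\beta(P'-P)\pi$. The right side vanishes outside $\{u,v\}$, so $|\delta|$ attains its maximum at $u$ or $v$. The equation at $u$ gives

$$
2\max_w|\delta[w]|\ge\frac{\beta\,|\pi[v]-(P\pi)[u]|}{d_u'}.
$$

Let $y$ be column $v$ of $(1-\beta)\Gamma$. It is nonnegative, with $y[v]\ge1-\beta$ and $y[w]=\beta(Py)[w]$ for $w\ne v$. Hence $y[w]\le\beta y[v]$ for all $w\ne v$. Since $v$ is not a $G$-neighbor of $u$, the coefficient of $b[v]$ in $\pi[v]-(P\pi)[u]$ is

$$
y[v]-(Py)[u]\ge(1-\beta)^2 .
$$

Whatever the other entries of $b$ are, at least one sign of $b[v]$ therefore gives $|\pi[v]-(P\pi)[u]|\ge(1-\beta)^2$. ∎

**Theorem 2.** *For every $H$, $S\ge1$ and $\varepsilon>0$,*

$$
T^*(H,S,p,\varepsilon)\ge\frac{\max(1,k/S)}{384\,p}\,\ln\frac{\beta(1-\beta)^2}{80\,k\varepsilon}.
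$$

*Proof.* Choose $U$ that maximizes $\kappa=|E_H(U)|/|U|$. Then $k/2\le\kappa\le k$. At most half the devices of $U$ have more than $4\kappa$ potential links inside $U$. By maximality of $\kappa$, these devices span at most half of $E_H(U)$. Hence at least $\kappa|U|/2$ links have an endpoint with at most $4k$ potential links inside $U$. We call these links *light*.

Give each link of $E_H(U)$ rate $0$ or $1/4$, independently and with equal probability. Give all other links rate $0$. Draw $b$ uniformly from $\{-1,1\}^N$, and draw a uniformly random light link $e$.

For each $b$ and tape, apply Lemma 3 to the devices of $U$, with $B=S|U|$ and $\bar p=1/4$. This gives $\mathbb E\,a_e\le192ST/k$. By Markov's inequality and $a_e\le2T$, with probability at least $3/4$,

$$
a_e\le a^*:=768\,T\min(1,S/k).
$$

By Lemma 4, with probability at least $1/2$ the presence of $e$ changes the target at one of its endpoints by at least $\gamma=\beta(1-\beta)^2/(10k)$. This event does not depend on the tape. We can therefore fix $e$, $p_{-e}$, $b$ and such an endpoint $w$ so that $a_e\le a^*$ with probability at least $1/4$ over the tape.

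Compare the admissible instances $p_e=0$ and $p_e=p$. For each such tape, (5) shows that their probabilities of an error of at least $\gamma/2$ at $w$ sum to at least $\frac12\exp(-pa^*)$. Consequently,

$$
2\varepsilon^2\ge\frac{\gamma^2}{4}\cdot\frac14\cdot\frac12\exp(-pa^*),
$$

which rearranges to the claim. ∎

If $\varepsilon\le\Delta^{-2}$, then $k\le\Delta\le\varepsilon^{-1/2}$, and the logarithms in Theorems 1 and 2 have the same order for small $\varepsilon$. This proves our main result.

**Corollary 1.** *There are constants $C,\varepsilon_0>0$, depending only on $\beta$, such that $T^*(H,S,p,\varepsilon)$ is given by (1) for every $H$, every $\varepsilon\le\min(\varepsilon_0,\Delta^{-2})$ and every $S\ge C\ln^2(1/\varepsilon)$.*

## IV. Practical Exploration

The slowdown above could conceivably be an artifact of worst-case rates or of unknown links. We examine both possibilities analytically.

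### A. Uniformly Random Rates

The simulations of [1] draw rates uniformly from $[0,0.1]$, so there is no positive lower bound $p$. To model this, let $H$ be $d$-regular. Include each of its links in $G$ with probability $1/2$, and give each included link a uniform rate in $(0,\sigma]$, all independently. We fix $\sigma\le1/4$ and let constants also depend on it.

The *risk* of a protocol is $\sup_b\frac1N\sum_u\mathbb E(\hat\pi[u]-\pi[u])^2$, where the expectation includes the graph and the rates.

**Theorem 3.** *Let $\bar S=\min(S,d)$, with $d\ge2$. There is a constant $C$ such that, if $T\ge d^2/\bar S$ and $S\ge C\ln T$, the least achievable risk after $T$ steps is $\Theta(1/(\bar ST))$.*

*Proof.* For the upper bound, use $g=\lceil2d/\bar S\rceil$ groups of size at most $\lceil\bar S/2\rceil$, and perform $J=\lceil\ln T/(1-\beta)\rceil$ sweeps. Sweep $j$ has window length $w_j=\lfloor T/(2gi^2)\rfloor$, where $i=J-j+1$. The sweeps take at most $T$ steps in total.

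Start from $x_0=0$. In sweep $j$, each device averages $x_{j-1}$ over itself and its served neighbors, and uses this average in a power iteration. Thus

$$
x_j=(1-\beta)b+\beta(Px_{j-1}+\zeta_j),
$$

where $|\zeta_j[u]|$ is at most $2/d_u$ times the number of missed links at $u$. Given $G$, links are missed in sweep $j$ independently, with probability

$$
\psi_j\le\frac1{\sigma(w_j+1)}=O\Big(\frac{i^2d}{\bar ST}\Big).
$$

Hence $\mathbb E[\zeta_j[u]^2\mid G]\le4(\psi_j/d_u+\psi_j^2)$.

The matrix $P$ is a contraction for the degree-weighted inner product. For $f[u]=1/d_u$ and any $m\ge0$, this gives

$$
\sum_u(P^mf)[u]=\sum_ud_uf[u](P^mf)[u]\le\sum_u1/d_u .
$$

Also, $\mathbb E[1/d_u]\le2/d$. By Jensen's inequality and $\bar ST\ge d^2$,

$$
\frac1N\sum_u\mathbb E\big((P^{i-1}\zeta_j)[u]\big)^2\le4\Big(\frac{2\psi_j}d+\psi_j^2\Big)=O\Big(\frac{i^4}{\bar ST}\Big).
$$

Now $x_J-\pi=-\beta^JP^J\pi+\sum_j\beta^iP^{i-1}\zeta_j$. We have $\beta^J\le1/T$, $\bar S\le d\le T$ and $\sum_i\beta^ii^2<\infty$. Minkowski's inequality therefore gives risk $O(1/(\bar ST))$. Registers of $O(\ln T)$ bits suffice for this accuracy.

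For the lower bound, draw a uniform sign vector $b$ and a uniform link $e$ of $H$. Apply Lemma 3 with $B=NS$ and $\bar p=\sigma/2$, together with Markov's inequality and Lemma 4. With probability at least $1/4$, we have $a_e\le a^*:=192\bar ST/(\sigma d)$, and the presence of $e$ changes the target at an endpoint by at least $\gamma=\beta(1-\beta)^2/(2d+2)$.

Call a link *slow* if $0<p_e\le1/a^*$. This has probability $q=d/(384\bar ST)$, and $qd\le1$. Let $\mathcal E_w$ be the event that device $w$ errs by at least $\gamma/2$. Applying (5) with divergence at most $1$, and summing over the $Nd/2$ links, gives

$$
\sum_w\sum_{e\ni w}\Big(\Pr(\mathcal E_w\mid p_e=0)+\Pr(\mathcal E_w\mid e\text{ slow})\Big)\ge\frac{Nd}{48}.
$$

For a fixed $w$, the first terms sum to at most $2d\Pr(\mathcal E_w)$. The number $Y_w$ of slow links at $w$ has second moment at most $2qd$. By Cauchy–Schwarz, the second terms sum to

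$$
\frac{\mathbb E[Y_w\mathbf 1_{\mathcal E_w}]}q\le\frac{\sqrt{2qd\Pr(\mathcal E_w)}}q .
$$

Let $\rho$ be the average of $\Pr(\mathcal E_w)$ over devices. By concavity, $2\rho+\sqrt{2\rho/(qd)}\ge1/48$, so $\rho=\Omega(qd)$. The risk is at least $\rho\gamma^2/4=\Omega(1/(\bar ST))$. ∎

In this regime, memory and time are interchangeable up to $d$ bits per device. Further memory improves the risk by at most a constant factor.

### B. Known Graphs and Rates

When everything about the network is known, devices must still remember which links have been used. On graphs without short cycles, this alone forces a slowdown proportional to density over memory.

**Theorem 4.** *For every $d\ge2$ and $p\le1/4$, there are a $d$-regular graph $H$ and an order of its links with the following property. Even if devices know that $G=H$ and that all rates equal $p$, error at most $\beta(1-\beta)/(2d+2)$ for all $b$ requires*

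$$
T\ge\frac1{4p}\Big(\frac d{192\,S}-1\Big).
$$

*Proof.* Put $L=\lfloor1/(2p)\rfloor\ge1/(4p)$. We may assume $T\le dL$, since otherwise the bound holds. Regular graphs of arbitrarily large girth exist [21], so choose $H$ with girth above $2d^2L+1$. Order its links by a proper edge coloring with at most $2d$ colors. Information then travels at most $2d$ hops per step. Consequently, if a link $uv$ stays silent, the output of $u$ does not depend on $b[v]$.

We show that silencing a typical link barely affects the protocol. Fix $b$ and the tape, and divide time into $Q=\lceil T/L\rceil$ blocks of at most $L$ steps. Let $\Pi_j$ list the memory contents at the ends of the first $j$ blocks. Let $Y_{e,j}$ indicate that $e$ is silent in block $j$, which has probability at least $1/2$, and define

$$
1+\xi_{e,j}=\frac{\Pr(Y_{e,j}=1\mid\Pi_j)}{\Pr(Y_{e,j}=1)} .
$$

Pinsker's inequality gives $\mathbb E\,\xi_{e,j}^2\le2I(Y_{e,j};\Pi_j\mid\Pi_{j-1})$. By (6), the average of $V_e=\sum_j\mathbb E\,\xi_{e,j}^2$ over the $Nd/2$ links is at most $\theta=3SQ/d$.

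By Bayes' rule, $\Lambda_j=\prod_{i\le j}(1+\xi_{e,i})$ is the likelihood ratio of $\Pi_j$ between the process with $e$ silenced and the real process. It is a martingale. Let $\Lambda^*$ be its value when it first exceeds $2$, or $\Lambda_Q$ if it never does. Orthogonality of increments gives $\mathbb E(\Lambda^*-1)^2\le4V_e$. The total variation distance between the two laws of $\Pi_Q$ is therefore

$$
\mathbb E(1-\Lambda_Q)_+\le\mathbb E|\Lambda^*-1|\le2\sqrt{V_e}.
$$

Now average over uniform sign vectors $b$ and over the tape. For some link $uv$, the average distance is at most $2\sqrt\theta$. The coefficient of $b[v]$ in $\pi[u]$ is at least $\gamma=\beta(1-\beta)/(d+1)$. With $uv$ silenced, device $u$ thus errs by at least $\gamma$ with probability at least $1/2$. In the real process, it does so with probability at least $1/2-2\sqrt\theta$.

An error guarantee of $\gamma/2$ limits this probability to $1/4$, which forces $\theta\ge1/64$. Hence $Q\ge d/(192S)$, and the claim follows from $T\ge(Q-1)L$. ∎

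These graphs have $k=\lceil d/2\rceil$. In the range of Corollary 1, and when $d$ is large compared with $S$, full knowledge of such a network saves at most a factor $O(\log(1/\varepsilon))$ in time. The graphs are very large, and we do not claim this for every known graph.

## V. Conclusions and Future Work

We determined how much memory peer-to-peer graph diffusion needs when communication cannot be controlled. For every graph of potential links, the optimal time to high accuracy exceeds that of unlimited memory by a factor of order $1+k/S$. Hubs therefore do not need a cache entry per neighbor. However, unlike consensus, diffusion cannot run at full speed with memory that is independent of network density.

Our protocol uses a common step counter, read-only randomness, preassigned link owners and a known lower bound on the rates. The lower bounds allow all of these, whereas p2pGNN needs none, and it would be useful to attain the same trade-off without them. We also leave open the optimal dependence on $\beta$, memory below $\log^2(1/\varepsilon)$ bits, and the error-diffusion stage of p2pGNN, which has no restarts.
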